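# An anchored Inexact Infeasible Interior Point method for solvable Semidefinite Programs: any constant forcing term at an additive cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellavia and Pieraccini proved the global convergence of an infeasible Interior Point method for SDP in which the Schur complement equation is solved up to a residual of norm $\eta\,X\bullet S$. Their theorem assumes that the iterates are bounded and gives no rate. We show that this assumption cannot simply be dropped, and we replace it by one scalar test on the residual. In exact arithmetic, Conjugate Gradients with a single deflation vector pass the test at every inner iteration. We then modify the steplength rule and the centering term, and allow any constant $\eta>0$. The complementarity gap and the infeasibilities tend to zero whenever the primal and dual problems are feasible. If there is an optimal triple $(X^*,y^*,S^*)$ with zero duality gap, and the method starts from $X_0=S_0=\rho I$, $y_0=0$ with $n\rho\ge\operatorname{tr}(X^*+S^*)$, a fixed choice of the parameters gives $X\bullet S\le\varepsilon<n\rho^2$ within
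$$O\big(\sqrt n\,(1+\ln(n\rho^2/\varepsilon))+\eta^2\|y^*\|^2\big)$$
iterations. The forcing term thus enters only through an additive term, which depends neither on $n$ nor on $\varepsilon$.

**Key words.** Inexact interior point; Semidefinite programming; Iteration complexity; Deflated conjugate gradients.

## 1. Introduction

We study the Semidefinite Program (SDP) and its dual,
$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\tag{1.1}$$
$$\max\{b^Ty:\ \mathcal A^Ty+S=C,\ S\succeq0\}.\tag{1.2}$$
Here $C,X,S$ are symmetric matrices of order $n$ and $b,y\in\mathbb R^m$. The operator $\mathcal AX=(A_i\bullet X)_{i=1}^m$ is defined by linearly independent symmetric matrices $A_i$, and $\mathcal A^Ty=\sum_iy_iA_i$. We call $(\bar X,\bar y,\bar S)$ a *feasible triple* if it satisfies the constraints of both problems, in which case $C\bullet\bar X-b^T\bar y=\bar X\bullet\bar S$. It is a *solution* if moreover $\bar X\bullet\bar S=0$.

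The main work in an iteration of a primal-dual Interior Point method is a dense $m\times m$ system $M\Delta y=d$, the Schur complement equation. If an iterative solver is stopped early, its residual $r$ ends up in the primal feasibility equation. One would like to know how large $r$ may be, and how many additional iterations it costs.

Bellavia and Pieraccini [4] extended the method of Kojima, Megiddo and Mizuno [11] to SDP, using the HRVW/KSH/M direction [8, 13, 16] and the criterion
$$\|r\|\le\eta\,X\bullet S.\tag{1.3}$$
The forcing term $\eta<1$ need not shrink as $n$ grows. Their main result [4, Theorem 4.2] is that $X_k\bullet S_k\to0$ if the iterates are bounded. They obtain a complexity bound, $O(n^{2.5}\ln(1/\varepsilon))$, only for exact directions. Boundedness of the dual iterates is still assumed in the recent analysis of an inexact dual barrier method in [3].

Complexity bounds for inexact methods have required tighter tolerances or additional linear algebra. Among methods for SDP that leave the residual in the feasibility equations, the best bound we know is the $O(n^2\ln(1/\varepsilon))$ of Zhou and Toh [21]. As discussed in [4], their residual must decrease faster than $X\bullet S$ by a factor that grows with $n$. The predictor-corrector method of Kojima, Shida and Shindoh [12] solves a second $m\times m$ system at each iteration. For linear programming see [6, 14], and also [10], where a basis of the constraint matrix is used to move the error into the complementarity equation and an $O(n^{1.5}\ln(1/\varepsilon))$ bound is proved. Bounds of order $\sqrt n$ are known for inexact *feasible* methods, in which the linear constraints hold exactly [2, 7].

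In this paper we keep (1.3), with any constant $\eta>0$, and add the test
$$r^T(y+\Delta y-w)\le\kappa\,X\bullet S.\tag{1.4}$$
Here $\kappa\ge0$ is fixed, and $w$ is a vector, called the *anchor*, which is updated from the past residuals. Conjugate Gradients deflated by $y-w$ make the left-hand side of (1.4) vanish, so for this solver (1.3) remains the only stopping rule. We prove the following.

- If (1.1) and (1.2) are feasible, our method drives the complementarity gap and the infeasibilities to zero (Theorem 4.1). Bounded iterates, strict feasibility and attainment are not assumed.
- If a solution exists, a suitable choice of the parameters gives $X\bullet S\le\varepsilon$ within
$$O\Big(\sqrt n\,\Big(\ln\frac{X_0\bullet S_0}{\varepsilon}+\frac{X_0\bullet S^*+X^*\bullet S_0}{X_0\bullet S_0}\Big)+\eta^2\|y^*-y_0\|^2\Big)$$
iterations (Theorem 4.2). The hidden constant depends only on the parameters that control centrality and on $\kappa$. In particular, the conditioning of $\mathcal A$ and of $M$ plays no role.
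- For the unmodified method of [4], boundedness of the iterates implies feasibility and (1.4) with a fixed anchor, and these two properties suffice for convergence (Proposition 4.4). Under (1.3) alone, that method can stall on strictly feasible problems (Proposition 4.5).

The term $\eta^2\|y^*-y_0\|^2$ is not polynomial in the length of the input, and we do not know whether it can be removed. It is of order at most $\sqrt n$ as long as $\eta\|y^*-y_0\|\le n^{1/4}$. All bounds count outer iterations in exact arithmetic.

Several ingredients come from earlier work. The anchor is modelled on the auxiliary sequence in the error criterion of Eckstein and Silva [5] for augmented Lagrangian methods, and it is analyzed by the telescoping estimate of online gradient descent [22]. One-sided scalar tests appear in Schork and Gondzio [19], for a residual in the complementarity equation. The neighborhood and the centering term are of the type introduced by Ai and Zhang [1] and extended to SDP by Li and Terlaky [15]. Comparing the iterates with a solution through an orthogonality relation is standard for infeasible methods [11, 20], and deflation goes back to [17, 18]. The point of our analysis is that the effect of the residual on a single step is never estimated. The test (1.4) and the anchor bound the size of the directions on average over the whole run.

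Section 2 sets up the Newton system and the neighborhood. Section 3 states the method, Section 4 analyzes it, and Section 5 explains how to enforce (1.4). The Appendix lists the facts on eigenvalues that we use.

**Notation.** We write $A\bullet B=\operatorname{tr}(AB)$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For symmetric $A$, the vector $\lambda(A)$ lists the eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, and $A_+$ is obtained by replacing the negative eigenvalues by zero. For $X,S\succ0$ we set
$$\tau=X\bullet S,\qquad\mu=\tau/n,\qquad Z=S^{1/2}XS^{1/2}.$$
The same quantities at $(X(\alpha),S(\alpha))=(X+\alpha\Delta X,S+\alpha\Delta S)$ are $\tau(\alpha)$, $\mu(\alpha)$, $Z(\alpha)$. The iteration index is omitted when no confusion can arise.

## 2. Preliminary discussion

Let $X,S\succ0$ and $y\in\mathbb R^m$, and define the infeasibilities
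$$r_p=b-\mathcal AX,\qquad R_d=C-S-\mathcal A^Ty.$$
We work with the scaled directions
$$U=S^{1/2}\Delta XS^{1/2},\qquad W=S^{-1/2}\Delta SS^{-1/2}.$$
The HRVW/KSH/M direction toward a symmetric target $T$ solves
$$\mathcal A\Delta X=r_p,\qquad\mathcal A^T\Delta y+\Delta S=R_d,\tag{2.1}$$
$$U+\tfrac12(ZW+WZ)=R,\qquad R:=T-Z.\tag{2.2}$$
Put $\mathcal E(V)=\frac12(XVS^{-1}+S^{-1}VX)$. The second equation in (2.1) and equation (2.2) are equivalent to
$$\Delta S=R_d-\mathcal A^T\Delta y,\qquad\Delta X=S^{-1/2}TS^{-1/2}-X-\mathcal E(\Delta S).\tag{2.3}$$
The first equation in (2.1) then becomes $M\Delta y=d$, where
$$M=\mathcal A\mathcal E\mathcal A^T,\qquad d=b-\mathcal A(S^{-1/2}TS^{-1/2})+\mathcal A\mathcal E(R_d).$$
The matrix $M$ is symmetric positive definite, since $V\bullet\mathcal E(V)=\|X^{1/2}VS^{-1/2}\|_F^2$.

We fix parameters
$$\gamma\in(0,1),\qquad\theta\in(0,\tfrac14],\qquad\xi=(1-\gamma)\theta,\qquad0\le\delta\le\gamma\xi/2,\tag{2.4}$$
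and we abbreviate
$$\omega=1+\delta\sqrt n,\qquad N=n/\omega.$$
The iterates will stay in the neighborhood
$$\mathcal N=\{(X,S):\ X,S\succ0,\ \|(\gamma\mu I-Z)_+\|_F\le\delta\mu\}.$$
Any positive definite pair belongs to $\mathcal N$ when $\gamma\le\lambda_n(Z)/\mu$, and $(\rho I,\rho I)$ belongs to it for every $\gamma$. For a centering parameter $\sigma$, the target is
$$T=\sigma\mu I+\sqrt n\,(\gamma\mu I-Z)_+.\tag{2.5}$$

If $\delta=0$, then $N=n$, the neighborhood is given by $\lambda_n(Z)\ge\gamma\mu$, and $T=\sigma\mu I$ on it. These are the choices of [4]. If $\delta>0$, then $N\le\sqrt n/\delta$.

## 3. Inexact search directions

Fix $\eta>0$, $\kappa\ge0$ and an anchor weight $\ell\in[0,N]$. Given the current anchor $w$, we accept any $\Delta y$ whose residual $r=M\Delta y-d$ satisfies
$$\|r\|\le\eta\tau,\tag{3.1}$$
$$r^T(y+\Delta y-w)\le\kappa\tau,\tag{3.2}$$
and we recover $\Delta S$ and $\Delta X$ from (2.3). The dual equation and (2.2) then hold exactly, while
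$$\mathcal A\Delta X=r_p+r.\tag{3.3}$$

A steplength $\alpha\in(0,1]$ is *admissible* if
$$(X(\alpha),S(\alpha))\in\mathcal N,\tag{3.4}$$
$$|\tau(\alpha)-(1-\alpha+\alpha\sigma)\tau|\le\alpha\theta\tau,\tag{3.5}$$
$$\ell\,\alpha\,\|r\|^2\le\eta^2\tau^2.\tag{3.6}$$
The last condition shortens the step only when the residual is large, and it follows from (3.1) if $\ell\le1$.

**AIP-SDP Method (Anchored Inexact Interior Point Method for SDP)**

0. Choose $\gamma,\theta,\delta$ as in (2.4), $\eta>0$, $\kappa\ge0$, $\ell\in[0,N]$, $\varepsilon\ge0$, $(X_0,S_0)\in\mathcal N$ and $y_0\in\mathbb R^m$.
1. Set $w_0=y_0$ and $k=0$.
2. While $\tau_k>\varepsilon$:
   - 2.1. Choose $\sigma_k\in[2\theta,1-2\theta]$ and form $T$ by (2.5).
   - 2.2. Find $\Delta y$ whose residual $r_k$ satisfies (3.1) and (3.2) with $w=w_k$. Compute $\Delta S$ and $\Delta X$ by (2.3).
   - 2.3. Let $\alpha_k$ be the first admissible number among $1,\frac12,\frac14,\dots$, and set
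$$(X_{k+1},y_{k+1},S_{k+1})=(X_k,y_k,S_k)+\alpha_k(\Delta X,\Delta y,\Delta S).$$
   - 2.4. Set $w_{k+1}=w_k-\dfrac{\ell\,\alpha_k}{\eta^2\,\tau_{k+1}}\,r_k$ and increase $k$ by one.

Step 2.2 can always be carried out, since the exact solution passes both tests. With $\ell=0$ the anchor stays at $y_0$.

## 4. Convergence

The analysis has three parts. We first bound the steplength from below in terms of
$$q=\|Z^{1/2}W\|_F^2,$$
which measures the size of the direction actually computed. In Section 4.1 we bound a weighted sum of the numbers $q_k$ and deduce the convergence and complexity theorems. In Section 4.2 we return to the method of [4] and its boundedness assumption.

We also write $h=\|Z^{-1/2}R\|_F^2$. The first two lemmas make no assumption on the residual.

**Lemma 4.1** *Let $(X,S)\in\mathcal N$ and $0\le\sigma\le1-\delta$. Let $\Delta y$ be arbitrary, and let $\Delta X,\Delta S$ be given by (2.3) and (2.5). Then*
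$$Z\succeq\tfrac\gamma2\mu I,\qquad0\preceq T\preceq\omega\mu I,\qquad\sigma\tau\le\operatorname{tr}T\le(\sigma+\delta)\tau,\qquad h\le3\tau/\gamma,\tag{4.1}$$
$$\Delta X\bullet\Delta S\le\tfrac12(h-q),\qquad|\Delta X\bullet\Delta S|\le\tfrac3{2\gamma}(\tau+q),\tag{4.2}$$
$$\tau(\alpha)=(1-\alpha)\tau+\alpha\operatorname{tr}T+\alpha^2\Delta X\bullet\Delta S.\tag{4.3}$$

*Proof.* The matrix $(\gamma\mu I-Z)_+$ has spectral and Frobenius norms at most $\delta\mu$, and trace at most $\sqrt n\,\delta\mu$. Since $\delta\le\gamma/2$, the first three statements in (4.1) follow. We also get $\|T\|_F\le(\sigma+\delta)\sqrt n\,\mu\le\sqrt n\,\mu$, so that
$$h=\operatorname{tr}(TZ^{-1}T)-2\operatorname{tr}T+\tau\le\frac{n\mu^2}{\gamma\mu/2}+\tau\le\frac{3\tau}\gamma.$$
The inner product of (2.2) with $W$ gives $\Delta X\bullet\Delta S=U\bullet W=R\bullet W-q$. As $|R\bullet W|\le\sqrt{hq}\le\frac12(h+q)$, we obtain (4.2). The trace of (2.2) gives $\Delta X\bullet S+X\bullet\Delta S=\operatorname{tr}T-\tau$, and (4.3) follows. □

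The next lemma compares the spectrum after a step with its linear prediction.

**Lemma 4.2** *In the setting of Lemma 4.1, let $\alpha>0$ and $Z_\alpha=Z+\alpha R$. Suppose that $\alpha\|W\|<1$ and $0\preceq Z_\alpha\preceq2Z$. Then $S(\alpha)\succ0$ and*
$$\|\lambda(Z(\alpha))-\lambda(Z_\alpha)\|\le\alpha^2(4q+h).$$

*Proof.* Put $V=\alpha W$. Then $S(\alpha)=S^{1/2}(I+V)S^{1/2}\succ0$. Let $Q=(I+V)^{1/2}$ and $G=I-\frac12V$. The matrices $Z(\alpha)$ and $Q(Z+\alpha U)Q$ are both similar to $X(\alpha)S(\alpha)$. By (2.2),
$$Z+\alpha U=Z_\alpha-\tfrac12(ZV+VZ)=GZ_\alpha G+F,\qquad F=\tfrac\alpha2(VR+RV)-\tfrac14VZ_\alpha V.$$
We have $\operatorname{tr}(VZ_\alpha V)\le2\alpha^2q$ and $\|WR\|_F\le\|WZ^{1/2}\|_F\|Z^{-1/2}R\|_F=\sqrt{qh}$. Since $\|Q\|^2\le2$,
$$\|QFQ\|_F\le2\|F\|_F\le\alpha^2(2\sqrt{qh}+q).$$

The matrix $QGZ_\alpha GQ$ has the same eigenvalues as
$$Z_\alpha^{1/2}GQ^2GZ_\alpha^{1/2}=Z_\alpha-Z_\alpha^{1/2}\big(\tfrac34V^2-\tfrac14V^3\big)Z_\alpha^{1/2}.$$
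Because $0\preceq\frac34V^2-\frac14V^3\preceq V^2$, the subtracted matrix is positive semidefinite with trace at most $2\alpha^2q$. Its Frobenius norm is therefore at most $2\alpha^2q$. Two applications of Theorem 6.1 give the bound $\alpha^2(3q+2\sqrt{qh})\le\alpha^2(4q+h)$. □

**Proposition 4.1** *Let $(X,S)\in\mathcal N$ and $\sigma\in[2\theta,1-2\theta]$, and let (3.1) hold. Put $c_0=\gamma\xi/4$. Then every $\alpha$ with*
$$0<\alpha\le\bar\alpha:=\frac{c_0\,\tau}{N(\tau+q)}$$
*is admissible. Consequently the AIP-SDP Method is well defined, and*
$$\alpha_k\Big(1+\frac{q_k}{\tau_k}\Big)\ge\frac{c_0}{2N}\quad\text{for all }k.\tag{4.4}$$

*Proof.* By (2.4), $c_0\le1/64$ and $\delta\le1/32$. Hence $\omega\le\frac43\sqrt n$, $N\ge\frac34\sqrt n$ and $\omega/N\le2$. From $\alpha\le\bar\alpha\le c_0/N$ we get
$$\ell\alpha\le1,\qquad\alpha(1+\sqrt n)\le1,\qquad\alpha\omega\le\gamma/2,\qquad\alpha(\tau+q)\le c_0\tau/N=c_0\omega\mu.\tag{4.5}$$
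The first inequality and (3.1) give (3.6).

By Lemma 4.1 and (4.5), $\tau(\alpha)=(1-\alpha+\alpha\sigma+\alpha\zeta)\tau$ with
$$|\zeta|\le\delta+\frac{3c_0}{2\gamma N}\le\frac\xi2+\frac\xi2=\xi\le\theta.$$
This proves (3.5), and it shows that $\mu(\alpha)\ge(1-\alpha)\mu>0$.

For (3.4) we check the hypotheses of Lemma 4.2. By (4.1) and (4.5),
$$\alpha^2\|W\|^2\le\frac{2\alpha^2q}{\gamma\mu}\le\frac{2c_0\alpha\omega}\gamma<1,\qquad0\preceq\alpha T\preceq\tfrac\gamma2\mu I\preceq Z.$$
Thus $0\preceq Z_\alpha=(1-\alpha)Z+\alpha T\preceq2Z$, and the lemma applies.

Let $\lambda_i=\lambda_i(Z)$ and $p_i=\max\{\gamma\mu-\lambda_i,0\}$, so that $\|p\|\le\delta\mu$. Since $T$ is a function of $Z$, the eigenvalues of $Z_\alpha$ are
$$z_i=(1-\alpha)\lambda_i+\alpha\sigma\mu+\alpha\sqrt n\,p_i.$$
By Lemma 4.2, the eigenvalues of $Z(\alpha)$ can be numbered as $z_i-e_i$, where
$$\|e\|\le\frac4\gamma\alpha^2(\tau+q)\le\alpha\xi\omega\mu.$$
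Now $(1-\gamma)\sigma-\gamma\zeta\ge\xi$ and $|e_i|/\omega\le\alpha\xi\mu$. Therefore
$$\begin{aligned}\gamma\mu(\alpha)-(z_i-e_i)&=(1-\alpha)(\gamma\mu-\lambda_i)-\alpha\sqrt n\,p_i-\alpha\mu\big[(1-\gamma)\sigma-\gamma\zeta\big]+e_i\\&\le(1-\alpha-\alpha\sqrt n)\,p_i+(1-1/\omega)\,|e_i|.\end{aligned}$$
The last expression is nonnegative. Taking norms and using $\omega-1=\delta\sqrt n$, we obtain
$$\|(\gamma\mu(\alpha)I-Z(\alpha))_+\|_F\le(1-\alpha-\alpha\sqrt n)\delta\mu+\alpha\xi\delta\sqrt n\,\mu\le(1-\alpha)\delta\mu\le\delta\mu(\alpha).$$
In particular $Z(\alpha)\succeq(\gamma-\delta)\mu(\alpha)I\succ0$, so $X(\alpha)\succ0$ and (3.4) holds.

Finally, Step 2.3 returns $\alpha_k\ge\bar\alpha/2$, which is (4.4). □

Condition (3.5) ties the infeasibilities to the complementarity gap. We set $L_K=\ln(\tau_0/\tau_K)$.

**Proposition 4.2** *The iterates of the AIP-SDP Method satisfy*
$$\theta\tau_k\le(1-\alpha_k+\theta\alpha_k)\tau_k\le\tau_{k+1}\le(1-\theta\alpha_k)\tau_k,\tag{4.6}$$
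$$\sum_{k<K}\alpha_k\le\frac{L_K}\theta,\qquad\sum_{k<K}\frac{\alpha_k}{\tau_k}\le\frac1{\theta\tau_K},\tag{4.7}$$
$$\|R_d^{(k)}\|_F\le\frac{\|R_d^{(0)}\|_F}{\tau_0}\,\tau_k,\qquad\|r_p^{(k)}\|\le\max\Big\{\frac{\|r_p^{(0)}\|}{\tau_0},\frac\eta\theta\Big\}\,\tau_k.\tag{4.8}$$

*Proof.* The inequalities (4.6) follow from (3.5) and the range of $\sigma_k$. The last of them gives $\theta\alpha_k\le\ln(\tau_k/\tau_{k+1})$ and $\theta\alpha_k/\tau_k\le1/\tau_{k+1}-1/\tau_k$. Summing these yields (4.7).

By (2.3) and (3.3),
$$R_d^{(k+1)}=(1-\alpha_k)R_d^{(k)},\qquad r_p^{(k+1)}=(1-\alpha_k)r_p^{(k)}-\alpha_kr_k.$$
The first bound in (4.8) follows from $(1-\alpha_k)\tau_k\le\tau_{k+1}$. For the second, let $\chi$ be the maximum in (4.8). If $\|r_p^{(k)}\|\le\chi\tau_k$, then
$$\|r_p^{(k+1)}\|\le\big((1-\alpha_k)\chi+\alpha_k\eta\big)\tau_k\le\chi(1-\alpha_k+\theta\alpha_k)\tau_k\le\chi\tau_{k+1},$$
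and induction completes the proof. □

### 4.1. Convergence of the AIP-SDP Method

Let $g_k=C\bullet X_k-b^Ty_k$. Given a feasible triple $(\bar X,\bar y,\bar S)$, let
$$\Phi_k=X_k\bullet\bar S+\bar X\bullet S_k\ge0.$$
The role of the test (3.2) is to make a large direction decrease both quantities.

**Lemma 4.3** *Suppose that iteration $k$ is in the setting of Lemma 4.1, that (3.2) holds, and that $\alpha_k\in[0,1]$. Put $B=1+\frac3{2\gamma}+\kappa$. Then*
$$g_{k+1}+\tfrac12\alpha_kq_k\le(1-\alpha_k)g_k+\alpha_k\big(B\tau_k+r_k^Tw_k\big),\tag{4.9}$$
*and, for every feasible triple,*
$$\Phi_{k+1}+\tfrac12\alpha_kq_k\le(1-\alpha_k)\Phi_k+\alpha_k\big(B\tau_k+\bar X\bullet\bar S+r_k^T(w_k-\bar y)\big).\tag{4.10}$$

*Proof.* Let $(X^+,y^+,S^+)$ be the point reached by a full step. It need not be positive semidefinite, but it satisfies $\mathcal AX^+=b+r$ and $\mathcal A^Ty^++S^+=C$. Hence, by Lemma 4.1 and (3.2),
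$$g^+:=C\bullet X^+-b^Ty^+=X^+\bullet S^++r^Ty^+=\operatorname{tr}T+\Delta X\bullet\Delta S+r^Ty^+\le B\tau-\tfrac12q+r^Tw.$$
Moreover $X^+\bullet\bar S=C\bullet X^+-\bar y^T(b+r)$ and $\bar X\bullet S^+=C\bullet\bar X-b^Ty^+$, so
$$X^+\bullet\bar S+\bar X\bullet S^+=g^++\bar X\bullet\bar S-r^T\bar y.$$
Both $g$ and $\Phi$ are linear in the iterate, and the new iterate is the convex combination of the old one and the full step with weights $1-\alpha_k$ and $\alpha_k$. This gives (4.9) and (4.10). □

The only term of (4.10) that still involves the residual is $r_k^T(w_k-\bar y)$. The anchor update makes it telescope.

**Proposition 4.3** *There is a constant $c$, depending only on $\gamma$, $\theta$ and $\kappa$, such that for every feasible triple and every index $K$ reached by the AIP-SDP Method,*
$$\frac KN+\frac{\Phi_K}{\tau_K}\le c\,\Big(\frac{\Phi_0}{\tau_0}+L_K+\frac{\bar X\bullet\bar S}{\tau_K}+E_K\Big),\tag{4.11}$$
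*where*
$$E_K=\begin{cases}\eta^2\|\bar y-y_0\|^2/\ell&\text{if }\ell>0,\\ \eta\,\|\bar y-y_0\|\,L_K&\text{if }\ell=0.\end{cases}$$

*Proof.* Put $s_k=\alpha_kr_k/\tau_{k+1}$. We divide (4.10) by $\tau_{k+1}$. By (4.6) and $\Phi_k\ge0$,
$$\frac{\Phi_{k+1}}{\tau_{k+1}}+\frac{\alpha_kq_k}{2\tau_k}\le\frac{\Phi_k}{\tau_k}+\frac{\alpha_k}\theta\Big(B+\frac{\bar X\bullet\bar S}{\tau_k}\Big)+s_k^T(w_k-\bar y).$$
Summing over $k<K$ and using (4.7), we get
$$\frac{\Phi_K}{\tau_K}+\frac12\sum_{k<K}\frac{\alpha_kq_k}{\tau_k}\le\frac{\Phi_0}{\tau_0}+\frac{BL_K}{\theta^2}+\frac{\bar X\bullet\bar S}{\theta^2\tau_K}+\sum_{k<K}s_k^T(w_k-\bar y).\tag{4.12}$$

If $\ell=0$, then $w_k=y_0$ and $\|s_k\|\le\eta\alpha_k/\theta$. The last sum is then at most $E_K/\theta^2$.

If $\ell>0$, then $w_{k+1}=w_k-(\ell/\eta^2)s_k$. Expanding $\|w_{k+1}-\bar y\|^2$ gives
$$s_k^T(w_k-\bar y)=\frac{\eta^2}{2\ell}\big(\|w_k-\bar y\|^2-\|w_{k+1}-\bar y\|^2\big)+\frac\ell{2\eta^2}\|s_k\|^2.$$
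By (3.6) and (4.6), the final term is at most $\alpha_k\tau_k^2/(2\tau_{k+1}^2)\le\alpha_k/(2\theta^2)$. The last sum in (4.12) is therefore at most $\frac12E_K+L_K/(2\theta^3)$.

On the other hand, (4.4) and (4.7) give
$$\sum_{k<K}\frac{\alpha_kq_k}{\tau_k}\ge\frac{c_0K}{2N}-\frac{L_K}\theta.$$
Substituting these estimates in (4.12) proves (4.11). □

We can now state the two main results.

**Theorem 4.1** *Run the AIP-SDP Method with $\varepsilon=0$ and any $\eta>0$.*

*(a) If (1.1) and (1.2) are feasible, then $\tau_k$, $\|r_p^{(k)}\|$ and $\|R_d^{(k)}\|_F$ are $O(1/k)$, with constants depending on the problem and on the input of the method. Every accumulation point of the iterates is a solution.*

*(b) If in addition the two optimal values coincide, then $C\bullet X_k$ and $b^Ty_k$ converge to the common value, whether or not it is attained.*

*(c) If both problems are strictly feasible, then the iterates are bounded.*

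*(d) With no feasibility assumption, either $\tau_k\to0$, or $g_k\to-\infty$. In the latter case, for large $k$, the points $(\hat X_k,\hat y_k,\hat S_k)=(X_k,y_k,S_k)/|g_k|$ form an asymptotic certificate of infeasibility:*
$$\hat X_k,\hat S_k\succ0,\qquad\mathcal A\hat X_k\to0,\qquad\mathcal A^T\hat y_k+\hat S_k\to0,\qquad b^T\hat y_k-C\bullet\hat X_k=1.$$

*Proof.* (a) Both $1$ and $L_K$ are at most $\tau_0/\tau_K$. The right-hand side of (4.11) is thus at most a constant times $1/\tau_K$, and so $\tau_K=O(1/K)$. The rest follows from (4.8).

(b) For any feasible triple,
$$C\bullet X_k-b^T\bar y=X_k\bullet\bar S-\bar y^Tr_p^{(k)},\qquad C\bullet\bar X-b^Ty_k=\bar X\bullet S_k+\bar X\bullet R_d^{(k)}.$$
Consequently
$$|C\bullet X_k-b^T\bar y|+|C\bullet\bar X-b^Ty_k|\le\Phi_k+\|\bar y\|\,\|r_p^{(k)}\|+\|\bar X\|_F\|R_d^{(k)}\|_F.\tag{4.13}$$
Since $\tau_kL_k\to0$, (4.11) gives $\limsup\Phi_k\le c\,\bar X\bullet\bar S$. The common optimal value lies between $b^T\bar y$ and $C\bullet\bar X$. The difference $\bar X\bullet\bar S$ of these two numbers can be made arbitrarily small, while $c$ does not depend on the triple. This proves (b).

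(c) Take $\bar X,\bar S\succ0$. By (4.11) and $\tau_kL_k\le\tau_0$, the sequence $\Phi_k$ is bounded. Hence so are $X_k$ and $S_k$. Then $y_k$ is bounded by (4.8) and the injectivity of $\mathcal A^T$.

(d) Suppose that the decreasing sequence $\tau_k$ has a positive limit. Then $\sum\alpha_k<\infty$ by (4.7). The sequence $w_k$ is bounded, since $\|w_{k+1}-w_k\|\le\ell\alpha_k/(\eta\theta)$. By (4.4), $\alpha_kq_k$ stays bounded away from zero for large $k$. So (4.9) provides $a>0$ and $k_0$ such that
$$\alpha_k<1,\qquad g_{k+1}\le(1-\alpha_k)g_k-a\qquad(k\ge k_0).$$
The products $\pi_k=\prod_{j=k_0}^{k-1}(1-\alpha_j)$ decrease to a positive limit, and $g_{k+1}/\pi_{k+1}\le g_k/\pi_k-a$. Therefore $g_k\to-\infty$. The remaining claims hold because $r_p^{(k)}$ and $R_d^{(k)}$ are bounded. □

**Theorem 4.2** *Assume that a solution $(X^*,y^*,S^*)$ exists. Let $0<\varepsilon<\tau_0$ and put*
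$$L=\ln\frac{\tau_0}\varepsilon,\qquad\psi=\frac{X_0\bullet S^*+X^*\bullet S_0}{X_0\bullet S_0},\qquad D=\|y^*-y_0\|.$$
*For every $\eta>0$ and all residuals satisfying (3.1) and (3.2), the AIP-SDP Method stops after at most*
$$1+cN\Big(L+\psi+\frac{\eta^2D^2}\ell\Big)\ \ \text{iterations if }\ell>0,\qquad1+cN\big((1+\eta D)L+\psi\big)\ \ \text{if }\ell=0,$$
*where $c$ depends only on $\gamma,\theta,\kappa$. In particular, for fixed $\gamma,\theta,\kappa$, the choice $\delta=\gamma\xi/2$, $\ell=N$ gives*
$$O\big(\sqrt n\,(L+\psi)+\eta^2D^2\big)\tag{4.14}$$
*iterations, and the choice $\delta=0$, $\ell=n$ gives $O\big(n(L+\psi)+\eta^2D^2\big)$ iterations. If $X_0=S_0=\rho I$ with $n\rho\ge\operatorname{tr}(X^*+S^*)$, then $\psi\le1$.*

*The infeasibilities obey (4.8). With $p^*=C\bullet X^*$, there is a constant $c'$ independent of $k$ and $\varepsilon$ such that*
$$|C\bullet X_k-p^*|+|b^Ty_k-p^*|\le c'\,\tau_k(1+L_k).$$

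*Proof.* Apply Proposition 4.3 with the solution as the feasible triple, so that $\bar X\bullet\bar S=0$ and $\Phi_0/\tau_0=\psi$. If $\tau_K>\varepsilon$, then $L_K<L$, and (4.11) gives the two bounds on the number of iterations. The special cases follow from $N\le\sqrt n/\delta$ for $\delta>0$ and $N=n$ for $\delta=0$. For $X_0=S_0=\rho I$ we have $\psi=\operatorname{tr}(X^*+S^*)/(n\rho)$. The last estimate follows by inserting (4.8) and the bound on $\Phi_k$ from (4.11) into (4.13). □

**Remark 4.1** For $\ell=0$, convergence survives when the residuals vanish arbitrarily slowly. Assume that both problems are feasible, keep (3.2), and replace (3.1) by $\|r_k\|\to0$. Proposition 4.1 is unaffected, because (3.6) is void. By (4.7), the last sum in (4.12) is at most $\|\bar y-y_0\|\sup_k\|r_k\|/(\theta^2\tau_K)$. Hence $\tau_K=O(1/K)$ and $R_d^{(K)}\to0$ as before. The lower bound in (4.6) then forces $\sum\alpha_k=\infty$, and the inequality $\|r_p^{(k+1)}\|\le(1-\alpha_k)\|r_p^{(k)}\|+\alpha_k\|r_k\|$ gives $r_p^{(k)}\to0$.

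### 4.2. The boundedness assumption in the IIP-SDP Method

The IIP-SDP Method of [4] uses the target $T=\sigma_k\mu_kI$ and residuals with $\|r_k\|\le\eta_k\tau_k$, $\eta_k<1$. Its iterates are positive definite and satisfy
$$\lambda_n(Z_k)\ge\gamma_1\mu_k,\quad\tau_k\ge\gamma_2\|r_p^{(k)}\|,\quad\tau_k\ge\gamma_3\|R_d^{(k)}\|_F,\quad\tau_{k+1}\le\big(1-(1-\beta)\alpha_k\big)\tau_k,\tag{4.15}$$
where $\gamma_1,\gamma_2,\beta\in(0,1)$ and $\gamma_3=\tau_0/\|R_d^{(0)}\|_F$.

Theorem 4.2 of [4] assumes that $\beta-\sigma_k$ and $\sigma_k-\gamma_2\eta_k$ are bounded below by positive constants. Its proof uses steps no shorter than the number $\hat\alpha_k$ defined in [4, (4.14)]. Under these assumptions on the parameters,
$$\hat\alpha_k\ge\min\Big\{1,\ \frac{a\,\tau_k}{\|UW+WU\|_F},\ \frac{a\,\tau_k}{|U\bullet W|}\Big\}\tag{4.16}$$
for some $a>0$. In this subsection $a$ denotes positive constants that do not depend on $k$ and may change from one formula to the next.

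**Proposition 4.4** *Let the IIP-SDP Method generate an infinite sequence, with parameters as above and $\alpha_k\ge\hat\alpha_k$.*

*(a) If $\{(X_k,S_k)\}$ is bounded, then a solution exists, (3.2) holds for all $k$ with $w=y_0$ and some fixed $\kappa$, and $\tau_k\to0$ Q-linearly.*

*(b) If (1.1) and (1.2) are feasible and (3.2) holds for all $k$ with $w=y_0$ and some fixed $\kappa$, then $\tau_k\to0$.*

*Proof.* Lemma 4.1 applies with $\gamma=\gamma_1$ and $\delta=0$. Together with (2.2) and $\|Z\|\le\tau$, it gives
$$\|W\|_F\le a\sqrt{q/\tau},\qquad\|U\|_F\le\|R\|_F+\|ZW\|_F\le\sqrt\tau\,(\sqrt h+\sqrt q)\le a\tau\big(1+\sqrt{q/\tau}\big).\tag{4.17}$$
Thus $\|U\|_F\|W\|_F\le a(\tau+q)$, and (4.16) yields
$$\alpha_k(1+q_k/\tau_k)\ge a>0.\tag{4.18}$$

(a) Since $X\succeq\lambda_n(Z)S^{-1}$ and $X$ is bounded, we have $\|S^{-1}\|\le a/\tau$. By (4.17), the boundedness of $S$ and the injectivity of $\mathcal A^T$, the norms $\|\Delta X\|_F$, $\|\Delta S\|_F$ and $\|\Delta y\|$ are all at most $a(1+\sqrt{q/\tau})$. Moreover
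$$\Delta X\bullet\Delta S=\Delta X\bullet R_d-\Delta y^T(r_p+r),$$
and $\|R_d\|_F,\|r_p\|,\|r\|\le a\tau$. So (4.2) gives
$$q\le h+2|\Delta X\bullet\Delta S|\le a\tau\big(1+\sqrt{q/\tau}\big),$$
which means that $q_k/\tau_k$ is bounded.

By (4.18) the steps are then bounded away from zero, and (4.15) gives Q-linear convergence. The vectors $y_k$ and $\Delta y$ are bounded. Hence the iterates have an accumulation point, which is a solution, and $r_k^T(y_k+\Delta y-y_0)\le a\tau_k$.

(b) Suppose that $\tau_k$ has a positive limit. Then $\sum\alpha_k<\infty$ by (4.15). Inequality (4.10) gives $\Phi_{k+1}+\frac12\alpha_kq_k\le\Phi_k+a\alpha_k$. Since $\Phi_k\ge0$, it follows that $\sum\alpha_kq_k<\infty$. This contradicts (4.18). □

Thus the hypothesis of [4, Theorem 4.2] implies the hypothesis of part (b). We show next that feasibility alone, even strict feasibility, is not enough.

**Proposition 4.5** *Suppose that $\mathcal A^Tu\succeq0$ for some unit vector $u$, and let $\eta\in(0,1)$. Start the IIP-SDP Method from $X_0=S_0=\rho I$, $y_0=0$, where $C\ne\rho I$ and*
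$$\eta n\rho^2>2\rho\operatorname{tr}(\mathcal A^Tu)+2\|b\|.$$
*If the residuals are $r_k=-\eta\tau_ku$, then $\tau_k>\tau_0/2$ for all $k$, whatever the centering parameters and the steps $\alpha_k\in(0,1]$ allowed by (4.15).*

*Proof.* Let $\nu_k=\prod_{j<k}(1-\alpha_j)$. Since $R_d^{(k)}=\nu_kR_d^{(0)}$, (4.15) gives $\tau_k\ge\nu_k\tau_0$. It therefore suffices to prove that $\nu_k>1/2$ for all $k$.

Suppose that $K$ is the first index with $\nu_K\le1/2$, and let $x_k=(\mathcal A^Tu)\bullet X_k\ge0$. For $k<K$ we have $\alpha_k\le2\alpha_k\nu_k=2(\nu_k-\nu_{k+1})$. By (3.3),
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_k(u^Tb-\eta\tau_k)\le x_k-(\eta\tau_0-2\|b\|)(\nu_k-\nu_{k+1}).$$
Summing over $k<K$ gives
$$x_K\le\rho\operatorname{tr}(\mathcal A^Tu)-\tfrac12(\eta n\rho^2-2\|b\|)<0,$$
a contradiction. □

The proposition applies, for all large $\rho$, to the constraints $X_{ii}=1$, $i=1,\dots,n$, with any $C$. In that case both (1.1) and (1.2) are strictly feasible.

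## 5. Practical considerations

It remains to explain how to obtain (3.2). If $\kappa>0$, any convergent linear solver eventually passes both (3.1) and (3.2), and checking (3.2) costs one inner product. With Conjugate Gradients the test can be built into the iteration by deflating one vector, as in [17, 18].

Let $z=y-w$. If $z\ne0$, define
$$\tilde M=M-\frac{Mzz^TM}{z^TMz},\qquad\tilde d=d-\frac{z^Td}{z^TMz}\,Mz,\qquad\Delta y(v)=v+\frac{z^T(d-Mv)}{z^TMz}\,z.$$
If $z=0$, let $\tilde M=M$, $\tilde d=d$ and $\Delta y(v)=v$.

**Proposition 5.1** *Apply Conjugate Gradients to $\tilde Mv=\tilde d$, starting from $v=0$, with any symmetric positive definite preconditioner. In exact arithmetic, for every iterate $v$ the residual $r=M\Delta y(v)-d$ satisfies*
$$r=\tilde Mv-\tilde d,\qquad r^T\big(y+\Delta y(v)-w\big)=0,$$
*and (3.1) is reached in at most $m$ iterations. The nonzero eigenvalues of $\tilde M$ lie in $[\lambda_m(M),\lambda_1(M)]$.*

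*Proof.* The identity for $r$ follows by substitution. The matrix $\tilde M$ is positive semidefinite, its null space is spanned by $z$, and $z^T\tilde d=0$. The system is therefore consistent, so Conjugate Gradients are well defined and reach a zero residual in at most $m$ iterations. For the same reasons $r^Tz=0$.

Each residual is orthogonal to all earlier search directions, and $v$ is a combination of them. Hence $r^Tv=0$. Since $y+\Delta y(v)-w$ is a combination of $z$ and $v$, it is orthogonal to $r$. The statement on the eigenvalues follows from Theorem 6.2. □

With this solver one may take $\kappa=0$. The deflation requires the product $Mz$ once per outer iteration and $O(m)$ additional operations per inner iteration. As in [4], $M$ is needed only through the products $Mv=\mathcal A\mathcal E(\mathcal A^Tv)$, and no system with matrix $\mathcal A\mathcal A^T$ is solved. Forming $T$ and testing (3.4) take one symmetric eigenvalue decomposition of order $n$ each. The quantities $\psi$ and $D$ occur only in the analysis and need not be known.

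## 6. Appendix

We use the following standard results, which can be found in [9].

**Theorem 6.1** *(Hoffman–Wielandt) For symmetric matrices $P$ and $P'$ of the same order, $\|\lambda(P)-\lambda(P')\|\le\|P-P'\|_F$.*

**Theorem 6.2** *(Interlacing) If $P$ is symmetric of order $m$ and $v\in\mathbb R^m$, then $\lambda_{i+1}(P)\le\lambda_i(P-vv^T)\le\lambda_i(P)$ for $i=1,\dots,m-1$.*

**Lemma 6.1** *For square matrices $P$ and $P'$ of the same order, $PP'$ and $P'P$ have the same eigenvalues, and $\|PP'\|_F\le\|P\|\,\|P'\|_F$. If $P\succeq0$, then $\|P\|_F\le\operatorname{tr}P$.*

## References

[1] W. Ai and S. Zhang, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM Journal on Optimization, 16 (2005), pp. 400–417.

[2] B. Augustino, G. Nannicini, T. Terlaky, and L. F. Zuluaga, *Quantum interior point methods for semidefinite optimization*, arXiv:2112.06025.

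[3] S. Bellavia, P. Khatun, G. Malaspina, and M. Porcelli, *A regularized inexact dual barrier method for sparse semidefinite programming with sketching-based preconditioning*, arXiv:2612.48171.

[4] S. Bellavia and S. Pieraccini, *Convergence analysis of an inexact infeasible interior point method for semidefinite programming*, Computational Optimization and Applications, 29 (2004), pp. 289–313.

[5] J. Eckstein and P. J. S. Silva, *A practical relative error criterion for augmented Lagrangians*, Mathematical Programming, 141 (2013), pp. 319–348.

[6] R. W. Freund, F. Jarre, and S. Mizuno, *Convergence of a class of inexact interior-point algorithms for linear programs*, Mathematics of Operations Research, 24 (1999), pp. 50–71.

[7] J. Gondzio, *Convergence analysis of an inexact feasible interior point method for convex quadratic programming*, SIAM Journal on Optimization, 23 (2013), pp. 1510–1527.

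[8] C. Helmberg, F. Rendl, R. J. Vanderbei, and H. Wolkowicz, *An interior-point method for semidefinite programming*, SIAM Journal on Optimization, 6 (1996), pp. 342–361.

[9] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, 1985.

[10] E. Iida and M. Yamashita, *An inexact infeasible arc-search interior-point method for linear optimization problems*, arXiv:2403.18155.

[11] M. Kojima, N. Megiddo, and S. Mizuno, *A primal-dual infeasible-interior-point algorithm for linear programming*, Mathematical Programming, 61 (1993), pp. 263–280.

[12] M. Kojima, M. Shida, and S. Shindoh, *Search directions in the SDP and the monotone SDLCP: generalization and inexact computation*, Mathematical Programming, 85 (1999), pp. 51–80.

[13] M. Kojima, S. Shindoh, and S. Hara, *Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices*, SIAM Journal on Optimization, 7 (1997), pp. 86–125.

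[14] J. Korzak, *Convergence analysis of inexact infeasible-interior-point algorithms for solving linear programming problems*, SIAM Journal on Optimization, 11 (2000), pp. 133–148.

[15] Y. Li and T. Terlaky, *A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\mathrm{Tr}(X^0S^0)/\epsilon))$ iteration complexity*, SIAM Journal on Optimization, 20 (2010), pp. 2853–2875.

[16] R. D. C. Monteiro, *Primal-dual path-following algorithms for semidefinite programming*, SIAM Journal on Optimization, 7 (1997), pp. 663–678.

[17] R. A. Nicolaides, *Deflation of conjugate gradients with applications to boundary value problems*, SIAM Journal on Numerical Analysis, 24 (1987), pp. 355–365.

[18] Y. Saad, M. Yeung, J. Erhel, and F. Guyomarc'h, *A deflated version of the conjugate gradient algorithm*, SIAM Journal on Scientific Computing, 21 (2000), pp. 1909–1926.

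[19] L. Schork and J. Gondzio, *An inexact potential reduction method for linear programming*, arXiv:1608.00020.

[20] Y. Zhang, *On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming*, SIAM Journal on Optimization, 8 (1998), pp. 365–386.

[21] G. Zhou and K.-C. Toh, *Polynomiality of an inexact infeasible interior point algorithm for semidefinite programming*, Mathematical Programming, 99 (2004), pp. 261–282.

[22] M. Zinkevich, *Online convex programming and generalized infinitesimal gradient ascent*, in Proceedings of the 20th International Conference on Machine Learning, 2003, pp. 928–936.
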